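\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,enumitem,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Nv}{N_{\rm val}}
\newcommand{\Ng}{N_{\rm grad}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\sep}{\operatorname{sep}}

\title{Function Values Beat Gradients in Nonconvex Nonsmooth\\ Optimization with Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding a $(\delta,\epsilon)$-Goldstein stationary point when the Lipschitz constants of the sample functions have only a $p$-th moment, $1<p<2$, but the noise in their values is bounded or has finite variance. We show that the usual ranking of zeroth- and first-order information is then reversed. With bounded noise, stochastic gradient methods still need $\widetilde\Omega(\delta^{-1}\epsilon^{-(2p-1)/(p-1)})$ calls, whereas $O(d^{2-p/2}\delta^{p-3}\epsilon^{-3})$ function values suffice. Our main theorem shows that, at high accuracy, the latter rate is optimal in every parameter, even for algorithms that receive both values and gradients at any fixed number of points per sample. Gradients therefore save at most a constant factor. The theorem covers every moment of order at least two of the value noise, and for finite variance the rate is $\Theta(d^2\delta^{-3}\epsilon^{-3})$. Under a pointwise moment condition, with bounded noise and two points per sample, we prove on both sides of the crossover that the minimax complexity is the smaller of the value rate and the gradient rate. The lower bounds apply to all randomized algorithms, need only polylogarithmic dimension, and extend to smooth objectives.
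\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:obj}
\min_{x\in\R^d} f(x)=\E_\xi[F(x;\xi)],
\end{equation}
whose sample functions are Lipschitz and need not be convex or smooth. Liu and Luo~\cite{LL} study it when the Lipschitz constant $L(\xi)$ has only a $p$-th moment. Write $q=p/(p-1)$. Their method ZOCOON finds a $(\delta,\epsilon)$-Goldstein stationary point from $O(d^{q/2}\delta^{-1}\epsilon^{-q-1})$ function values. They compare this with the first-order lower bound $\Omega(\delta^{-1}\epsilon^{-q-1})$ of~\cite{Liu25} and ask whether the power of $d$ is optimal.

That comparison treats values as a weaker substitute for gradients, which is doubtful in the motivating applications. A stiff or chaotic simulator can have bounded returns and enormous sample gradients. Derivative-free estimators can then outperform exact sample gradients~\cite{Parmas,Metz,Suh}, and several mixtures of the two have been proposed. This raises a question about all algorithms. If the slopes are heavy-tailed and the values are not, what is the optimal complexity, and which kind of information attains it?

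We keep the assumption of~\cite{LL} and add a bound on the $r$-th moment of the value noise, with $2\le r\le\infty$. Put
\begin{equation}\label{eq:mu}
\mu=\frac{p(r-2)}{r-p},
\end{equation}
so that $\mu=0$ for finite variance and $\mu=p$ for bounded noise. We prove the following results, summarized in Table~\ref{tab}.
\begin{itemize}
\item Function values achieve $O(d^{2-\mu/2}\delta^{\mu-3}\epsilon^{-3})$. The exponent of $\epsilon$ does not depend on $p$ (Theorem~\ref{thm:upper}).
\item At high accuracy this rate is minimax optimal, with no logarithmic loss, even if every value comes with its gradient (Theorem~\ref{thm:main}). The polynomial dependence on $d$ is thus caused by the heavy tails. In contrast, gradients save a factor $d$ when $p=2$~\cite{CMO,XY}.
\item Under the pointwise moment condition used in first-order theory, with bounded noise and two-point feedback, no hybrid method beats the better of the two pure methods by more than a constant (Theorem~\ref{thm:all}).
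\item Gradients alone cannot exploit the bound on the values. They still need $\widetilde\Omega(\delta^{-1}\epsilon^{-q-1})$ calls (Theorem~\ref{thm:grad}). Values are therefore polynomially more powerful for every $p<2$, and the gap between the exponents is unbounded as $p\to1$.
\end{itemize}
The upper bound is a short variance calculation for a known algorithm. The lower bounds are the main contribution.

\begin{table}[t]
\centering
\caption{Oracle calls for a $(\delta,\epsilon)$-Goldstein stationary point when $\E L(\xi)^p\le1$, where $1<p<2$ and $q=p/(p-1)>2$. The gap and the noise level are set to one. The last two rows hold at high accuracy.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Information & Value noise & Complexity & Reference\\
\midrule
values & arbitrary & $O(d^{q/2}\delta^{-1}\epsilon^{-q-1})$ & \cite{LL}\\
gradients & arbitrary & $\widetilde O(\delta^{-1}\epsilon^{-q-1})$ & \cite{LWZ}\\
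gradients & bounded & $\widetilde\Omega(\delta^{-1}\epsilon^{-q-1})$ & Theorem~\ref{thm:grad}\\
values, with or without gradients & bounded & $\Theta(d^{2-p/2}\delta^{p-3}\epsilon^{-3})$ & Theorems~\ref{thm:upper}, \ref{thm:main}\\
values, with or without gradients & finite variance & $\Theta(d^{2}\delta^{-3}\epsilon^{-3})$ & Theorems~\ref{thm:upper}, \ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} fixes the model. Section~\ref{sec:meth} states the theorems and proves the first two, using lemmas established in the appendix. Section~\ref{sec:con} lists what remains open.

\section{Related Work}\label{sec:rel}
Zhang et al.~\cite{ZhangG} introduced Goldstein stationarity as a tractable goal. For $p=2$, the online-to-nonconvex conversion of Cutkosky, Mehta and Orabona~\cite{CMO} uses $O(\delta^{-1}\epsilon^{-3})$ gradients. Kornowski and Shamir~\cite{KS}, improving on~\cite{Lin}, adapted it to use $O(d\delta^{-1}\epsilon^{-3})$ values. Our algorithm is theirs, up to restarts and the choice of output.

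For $p<2$, the first-order rates are $\epsilon^{-q-2}$ for smooth objectives~\cite{ZhangHT} and $\delta^{-1}\epsilon^{-q-1}$ for Goldstein stationarity~\cite{LWZ,Liu25}. The matching lower bounds use dimension polynomial in $1/\epsilon$ and place no condition on sample values. The zeroth-order methods of~\cite{Kornilov,ElB,LL} reproduce the first-order exponent of $\epsilon$ at a cost of $d^{q/2}$.

It is classical that the variance of a finite difference can lie between the rates for common and for independent samples~\cite{LY}. The advantage of zeroth-order estimators on stiff systems, and ways to mix them with gradients, are studied in~\cite{Parmas,Metz,Suh,Onoda}. Those works analyze particular estimators. We know of no earlier minimax rate for values and gradients together in the present model.

The closest lower bounds concern value oracles with $p=2$. Zhang et al.~\cite{Zhang26} prove $\Omega(d\delta^{-1}\epsilon^{-3})$ in logarithmic dimension, with the queries and the gap restricted to a ball. Xia and Yuan~\cite{XY} prove it on $\R^d$, in dimension polynomial in $1/\epsilon$, and enlarge the range of the gap by recursion. Both allow unlimited reuse of samples, which we do not. Like them, we use a chain of hidden directions~\cite{Carmon,Arjevani} and a simulation that suppresses future stages. A clock coordinate also appears in~\cite{Zhang26}, and flipping coordinates of a hypercube is standard~\cite{Duchi}. Two ingredients are new. One is a chain with bounded global gap in polylogarithmic dimension. The other is a noise distribution for which exact sample gradients add almost no information to the values.

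\section{Preliminaries}\label{sec:pre}
Throughout, $1<p<2\le r\le\infty$ and $d\ge2$. Expressions in $r$ are read as limits when $r=\infty$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{L^s}$ for the norm of a random variable. The function $F$ is jointly measurable, and each $F(\cdot;\xi)$ is Lipschitz. Its local slope is
\[
|\nabla F|(x;\xi)=\limsup_{y\to x}\frac{|F(y;\xi)-F(x;\xi)|}{\|y-x\|}.
\]

\begin{assumption}[uniform moment]\label{as:unif}
$\E[\Lip(F(\cdot;\xi))^p]\le L^p$.
\end{assumption}
\begin{assumption}[pointwise moment]\label{as:pt}
$\E[|\nabla F|(x;\xi)^p]\le L^p$ for every $x$.
\end{assumption}
Assumption~\ref{as:unif} is the one made in~\cite{LL}, and it implies Assumption~\ref{as:pt}. Under either, integration along segments shows that $f$ is $L$-Lipschitz. The next assumption is always in force.
\begin{assumption}\label{as:val}
$f(0)-\inf f\le\Delta$, and $\|F(x;\xi)-f(x)\|_{L^r}\le\sigma$ for every $x$.
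\end{assumption}

Let $\partial_\delta f(x)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$, and let $\|\nabla f(x)\|_\delta=\min\{\|g\|:g\in\partial_\delta f(x)\}$.

\begin{definition}
In a \emph{$k$-point call}, the algorithm chooses $x_1,\dots,x_k\in\R^d$, and a fresh, unobserved sample $\xi$ is drawn. The \emph{value oracle} returns all $F(x_a;\xi)$. The \emph{gradient oracle} returns all $\nabla F(x_a;\xi)$, with a special symbol where the gradient does not exist. The \emph{full oracle} returns both. The \emph{complexity} of an oracle is the least number of calls with which some adaptive randomized algorithm guarantees $\E\|\nabla f(\hat x)\|_\delta\le\epsilon$ on every instance.
\end{definition}

\begin{lemma}[\cite{Flaxman,Lin}]\label{lem:smooth}
Let $f$ be $L$-Lipschitz and let $f_\rho(x)=\E f(x+\rho v)$, with $v$ uniform in the unit ball. Then $f_\rho$ is continuously differentiable, $|f_\rho-f|\le\rho L$, and $\nabla f_\rho(x)\in\partial_\rho f(x)$. For $w$ uniform on the unit sphere,
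\[
\nabla f_\rho(x)=\E\nabla f(x+\rho v)=\frac d{2\rho}\E\big[(f(x+\rho w)-f(x-\rho w))w\big].
\]
\end{lemma}

\section{Methodology}\label{sec:meth}
\subsection{The Algorithm and Main Results}
We assume throughout that $\epsilon\le L$ and $L\delta\le\min\{\sigma,\Delta\}$. Define
\[
\Gamma=\frac{\sigma\sqrt d}{L\delta}\ge\sqrt d,\qquad
V=dL^2\Gamma^{2-\mu}=d^{2-\mu/2}L^\mu\Big(\frac\sigma\delta\Big)^{2-\mu},
\]
and the two rates
\[
\Nv=\frac{\Delta}{\delta\epsilon}\cdot\frac V{\epsilon^2},\qquad
\Ng=\frac{\Delta}{\delta\epsilon}\cdot\Big(\frac L\epsilon\Big)^{q}.
\]
Algorithm~\ref{alg} is run with one of two estimators. With $\rho=\delta/2$ and $v,w$ as in Lemma~\ref{lem:smooth}, they are
\[
g_{\rm val}(x)=\frac d{2\rho}\big(F(x+\rho w;\xi)-F(x-\rho w;\xi)\big)w,\qquad
g_{\rm grad}(x)=\Pi_\tau\big(\nabla F(x+\rho v;\xi)\big).
\]
Here $\Pi_\tau$ is the projection onto the centered ball of radius $\tau$, and $\tau=L(8L/\epsilon)^{1/(p-1)}$.

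\begin{algorithm}[t]
\caption{Online-to-nonconvex conversion with restarts~\cite{CMO,KS}}\label{alg}
\textbf{Input:} an estimator $g$ and a bound $G^2$ on its second moment
\begin{algorithmic}[1]
\STATE $K=\lceil16\Delta/(\delta\epsilon)\rceil$, $T=\lceil16G^2/\epsilon^2\rceil$, $D=\delta/(2T)$, $\eta=D/(G\sqrt T)$, $x^1=0$.
\FOR{$j=1,\dots,K$}
\STATE $x_0=x^j$ and $v_1=0$.
\FOR{$t=1,\dots,T$}
\STATE $x_t=x_{t-1}+v_t$. Draw $z_t$ uniformly from the segment $[x_{t-1},x_t]$.
\STATE $g_t=g(z_t)$ and $v_{t+1}=\Pi_D(v_t-\eta g_t)$.
\ENDFOR
\STATE $x^{j+1}=x_T$.
\ENDFOR
\STATE \textbf{Return} a uniformly random element of $x^1,\dots,x^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:pt}, Algorithm~\ref{alg} attains $\E\|\nabla f(\hat x)\|_\delta\le\epsilon$ with $O(\Nv)$ two-point value calls, or with $O(\Ng)$ one-point gradient calls.
\end{theorem}
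The gradient bound is essentially that of~\cite{LWZ} and is included for completeness.

For the lower bounds, fix any integers $A\ge2$ and $k\ge1$. Constants $c,C>0$, including those hidden in asymptotic notation, depend only on $p,A,k$. All lower bounds assume
\begin{equation}\label{eq:regime}
\epsilon\le cL,\qquad \frac\Delta{\delta\epsilon}\le\Big(\frac L\epsilon\Big)^A,\qquad d\ge C\log^2\frac\sigma{\delta\epsilon}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime} and
\begin{equation}\label{eq:high}
\epsilon\le cL\,d^{-\frac2{2-p}}\,\Gamma^{-\frac{(p-1)r}{r-p}}.
\end{equation}
Under Assumption~\ref{as:unif}, the full $k$-point oracle has complexity $\Omega(\Nv)$. Hence, for $k\ge2$, the full oracle and the value oracle both have complexity
\[
\Theta\left(\frac{d^{2-\mu/2}L^\mu\sigma^{2-\mu}\Delta}{\delta^{3-\mu}\epsilon^3}\right)
\]
under either of Assumptions~\ref{as:unif} and~\ref{as:pt}.
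\end{theorem}

Some condition like \eqref{eq:high} is necessary. Indeed, $\Nv\le\Ng$ holds exactly when $\epsilon\le Ld^{-(p-1)/(2-p)}\Gamma^{-(p-1)r/(r-p)}$, which differs from \eqref{eq:high} only in the constant and the power of $d$. The next theorem covers both sides of this crossover.

\begin{theorem}\label{thm:all}
Assume \eqref{eq:regime} and $r=\infty$. Under Assumption~\ref{as:pt}, the full two-point oracle has complexity
\[
\Theta(\min\{\Nv,\Ng\})=\Theta\left(\frac\Delta{\delta\epsilon}\min\left\{\frac{d^{2-p/2}L^p\sigma^{2-p}}{\delta^{2-p}\epsilon^2},\ \Big(\frac L\epsilon\Big)^{\frac p{p-1}}\right\}\right).
\]
\end{theorem}

\begin{theorem}\label{thm:grad}
Assume \eqref{eq:regime}. The following hold for every $r$, including $r=\infty$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{as:pt}, the $k$-point gradient oracle has complexity $\Theta(\Ng)$.
\item Under Assumption~\ref{as:unif}, the one-point gradient oracle has complexity $\Omega(\Ng/\log^{q/2}(L/\epsilon))$.
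\end{enumerate}
\end{theorem}

To see the separation, fix $L,\sigma,\Delta,\delta$ and let $\epsilon\to0$ with $d=\lceil C\log^2(\sigma/(\delta\epsilon))\rceil$. All hypotheses eventually hold. On the same class of problems, values cost $\widetilde\Theta(\epsilon^{-3})$ and gradients cost $\widetilde\Theta(\epsilon^{-q-1})$.

\subsection{Convergence Analysis}
\begin{lemma}\label{lem:var}
Under Assumption~\ref{as:pt}, $\E\|g_{\rm val}(x)\|^2\le CV$ for every $x$.
\end{lemma}
\begin{proof}
For a Lipschitz function $\phi$, put $D_\phi=\phi(x+\rho w)-\phi(x-\rho w)$. We use the rotation argument of Maurey and Pisier~\cite{Pisier}. Let $w'$ be a uniform unit vector orthogonal to $w$, and let $w_\vartheta=w\cos\vartheta+w'\sin\vartheta$. The pair $(w_\vartheta,\dot w_\vartheta)$ has the law of $(w,w')$. On the sphere of radius $\rho$ about $x$, the tangential gradient $\nabla_T\phi$ exists almost everywhere and has norm at most $|\nabla\phi|$. Thus, almost surely,
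\[
|D_\phi|\le\rho\int_0^\pi|\langle\nabla_T\phi(x+\rho w_\vartheta),\dot w_\vartheta\rangle|\,d\vartheta .
\]
For $u\perp w$ we have $\E[\langle u,w'\rangle^2\mid w]=\|u\|^2/(d-1)$. So for $1\le s\le2$,
\[
\E|D_\phi|^s\le\big(\pi\rho/\sqrt{d-1}\big)^s\,\E\big[|\nabla\phi|(x+\rho w)^s\big].
\]
It follows that $\|D_f\|_{L^2}$ and $\|D_F\|_{L^p}$ are at most $3\delta L/\sqrt d$. The variable $Y=D_F-D_f$ therefore satisfies $\|Y\|_{L^p}\le6\delta L/\sqrt d$, and also $\|Y\|_{L^r}\le2\sigma$. Since $\mu/p+(2-\mu)/r=1$, H\"older's inequality gives $\E Y^2\le\|Y\|_{L^p}^\mu\|Y\|_{L^r}^{2-\mu}$. Hence
\[
\E\|g_{\rm val}\|^2=(d/\delta)^2\,\E D_F^2\le C(dL^2+V)\le 2CV.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:smooth} to each sample function. Then $g_{\rm val}$ is unbiased for $\nabla f_\rho$, and we may take $G^2=CV$. The estimator $g_{\rm grad}$ has bias at most $L^p\tau^{1-p}=\epsilon/8$, and we may take $G^2=L^p\tau^{2-p}=O(\epsilon^2(L/\epsilon)^q)$. The number of calls $KT$ is $O(\Nv)$ or $O(\Ng)$, respectively.

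Consider round $j$. Online gradient descent satisfies
\[
\sum_t\langle g_t,v_t\rangle\le-D\Big\|\sum_tg_t\Big\|+\frac{D^2}{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .
\]
The bias bound and the orthogonality of martingale differences give
\[
\E\Big\|\sum_t\big(g_t-\nabla f_\rho(z_t)\big)\Big\|\le G\sqrt T+\frac{T\epsilon}8 .
\]
Also, $\E[f_\rho(x_t)-f_\rho(x_{t-1})]=\E\langle\nabla f_\rho(z_t),v_t\rangle\le\E\langle g_t,v_t\rangle+D\epsilon/8$. Combining these and dividing by $DT=\delta/2$,
\[
\E\Big\|\frac1T\sum_t\nabla f_\rho(z_t)\Big\|\le\frac2\delta\E[f_\rho(x^j)-f_\rho(x^{j+1})]+\frac{2G}{\sqrt T}+\frac\epsilon4 .
\]
Every $z_t$ is within $\delta/2$ of $x^j$, so the averaged gradient lies in $\partial_\delta f(x^j)$. Average over $j$ and use $f_\rho(0)-\inf f_\rho\le2\Delta$. The three terms are at most $\epsilon/4$, $\epsilon/2$ and $\epsilon/4$.
\end{proof}

For $r=2$, the same proof works if the two values use independent samples. In the regime of Theorem~\ref{thm:main}, independent noisy values are then as good as values and gradients with a common sample.

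\subsection{Lower Bound Analysis}\label{sec:lb}
We build an objective that forces the algorithm to learn $K\asymp\Delta/(\delta\epsilon)$ hidden sign vectors in order. We then design noise that makes each of them expensive to learn. Lemmas~\ref{lem:chain}--\ref{lem:decoy} are proved in the appendix.

Given a large $K$, let $J=\lfloor\log_{4^A}K\rfloor$. Write $x=(t,y^0,\dots,y^J)$ with $t\in\R$ and $y^\ell\in\R^{m_\ell}$, ignoring any remaining coordinates, and put $m=m_0$. Appendix~\ref{app:chain} fixes a list of \emph{levels} $\ell_1,\dots,\ell_S\in\{0,\dots,J\}$ with $S\le4K$. Exactly $K$ of them are zero, at positions $s_1<\dots<s_K=S$.

Position $s$ has a \emph{key}, which is a unit vector $u_s\in\{\pm m_{\ell_s}^{-1/2}\}^{m_{\ell_s}}$. We write $u_{s_j}=\omega_j/\sqrt m$ with $\omega_j\in\{\pm1\}^m$. Let $\gamma=10^{-3}$. A point $x$ \emph{hits} $s$ if $\langle u_s,y^{\ell_s}\rangle>\gamma\|y^{\ell_s}\|$. For a fixed point and a uniform key, Hoeffding's inequality gives
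\begin{equation}\label{eq:hit}
\Pr(x\text{ hits }s)\le e^{-\gamma^2m_{\ell_s}/2}.
\end{equation}

\begin{lemma}\label{lem:chain}
There is $C_0=C_0(A)$ such that the keys determine $C^2$ functions $h\colon\R^d\to\R$ and $\varphi_1,\dots,\varphi_K\colon\R^d\to\R^m$ for which
\[
\Phi=\frac1{\sqrt m}\sum_j\langle\omega_j,\varphi_j\rangle,\qquad f=h+300\Phi
\]
have the following properties.
\begin{enumerate}[label=(\alph*)]
\item $f(0)-\inf f\le C_0K$, $\|\nabla^2f\|\le C_0$, and $\|\nabla h\|\le C_0K^{1/(2A)}$.
\item The $\varphi_j$ are $C_0$-Lipschitz, have norm at most $1$, and have disjoint closed supports. Each $\varphi_j$ depends only on the keys before $s_j$.
\item For each $j$ there is a $C^2$ function $h_j$, depending only on the keys before $s_j$, with this property. If $x$ hits no $s\ge s_j$, then near $x$ we have $h=h_j$ and $\varphi_{j'}=0$ for all $j'>j$.
\item Suppose $|\langle u_s,u_{s'}\rangle|\le0.01$ for all distinct positions of equal level. Then every $x$ with $\|\nabla f(x)\|<1/50$ hits $S$.
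\end{enumerate}
\end{lemma}

The sample functions will be $h+Z$, where $Z$ is random and $\E Z=300\Phi$. In each construction, the keys enter $Z(x)$ only through the pairs $(\omega_j,\varphi_j(x))$, and $\omega_j$ has no effect where $\varphi_j(x)=0$. Let $Z_j$ be obtained from $Z$ by replacing $\varphi_{j'}$ with zero for all $j'>j$.

In \emph{game $j$}, the keys before $s_j$ are fixed and known, $\omega_j$ is uniform, and a player makes adaptive oracle calls to $Z_j$. We call $Z$ \emph{$n$-hiding} if, in every such game and for every player, the probability that some point in the first $n$ calls hits $s_j$ is at most $1/2$.

\begin{lemma}\label{lem:sum}
Assume \eqref{eq:regime}. For a small constant $c_1$, take $K=\lfloor c_1\Delta/(\delta\epsilon)\rfloor$ and $m_\ell=\lfloor d/(3J)\rfloor$ for $\ell\ge1$. Let $1\le n\le d^2(\sigma/(\delta\epsilon))^q$ and $C\log(Kn)\le m\le d/2$; the choice $m=\lfloor d/2\rfloor$ is always allowed. Suppose that $Z$ is $n$-hiding, that
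\[
\sup_x\|Z(x)\|_{L^r}\le\frac{c_1\sigma}{\delta\epsilon},
\]
and that $Z$ satisfies Assumption~\ref{as:unif} (or~\ref{as:pt}) with $c_1L/\epsilon$ in place of $L$. Then the complexity under that assumption is at least $Kn/4$. More precisely, every algorithm with fewer calls has $\Pr(\|\nabla f(\hat x)\|\ge3\epsilon)\ge3/4$ on some instance with an $(\epsilon/\delta)$-smooth objective.
\end{lemma}

To prove that $Z$ is hiding, let $P_\omega$ be the law of the answer to a given call when $\omega_j=\omega$. Let $\omega^{(i)}$ be $\omega$ with coordinate $i$ flipped.

\begin{lemma}\label{lem:info}
Suppose $\sum_{i=1}^m\chi^2(P_\omega\|P_{\omega^{(i)}})\le\iota$ for all $\omega$ and all calls. If $n\iota\le\gamma^2m/32$ and $m\ge C\log(2n)$, then the first $n$ calls hit $s_j$ with probability at most $1/4$.
\end{lemma}

The samples that carry the signal will be flat almost everywhere, with one steep step. We mix them with two kinds of mean-zero samples, which we call decoys. One kind imitates the flat parts and the other imitates the step.

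A \emph{random zigzag} $W\colon\R\to[-1,1]$ is the linear interpolation of independent uniform values in $\{-1,0,1\}$ at the integers. The \emph{flat decoy} is
\[
X(x)=W(\lambda\langle\mathsf g,x\rangle),\qquad \mathsf g\sim N(0,I_d),\qquad\Pr(\lambda\ge v)=v^{-2}\quad(v\ge1),
\]
with $W,\lambda,\mathsf g$ independent. Fix a call $(x_1,\dots,x_k)$. For $o\in\{-1,0,1\}^k$, the \emph{flat answer} $o$ consists of the values $o_a$ and $k$ zero gradients. Define
\[
\sep(o)=\min\big(\{1\}\cup\{\|x_a-x_{a'}\|:o_a\ne o_{a'}\}\big).
\]

\begin{lemma}\label{lem:decoy}
We have $\E X=0$, $|X|\le1$ and $\E\Lip(X)^p\le Cd^{p/2}$. The full oracle for $X$ gives each flat answer $o$ with probability at least $c\sep(o)^2$.
\end{lemma}

The condition $p<2$ is essential here. It lets the decoy jump between points at any small distance $s$ with probability of order $s^2$, while $\E\lambda^p$ stays finite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
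\emph{Parameters.} Take $m=\lfloor d/2\rfloor$, a small constant $c_2$, and
\[
\kappa_0=\Gamma^{-\frac{pr}{r-p}},\qquad
\alpha=\frac{c_2\sigma}{\delta\epsilon}\kappa_0^{-1/r}=\frac{c_2L}{\epsilon\sqrt d}\kappa_0^{-1/p},\qquad
\kappa_1=\frac{600\sqrt m}\alpha,\qquad
M=\Big\lceil\sqrt d\Big(\frac{\kappa_0}{\kappa_1}\Big)^{1/p}\Big\rceil .
\]
If the constant in \eqref{eq:high} is small enough, then
\[
\frac{\kappa_0}{\kappa_1}\ge\frac{c_2L}{600\,\epsilon d}\,\Gamma^{-\frac{(p-1)r}{r-p}}\ge d^{\frac p{2-p}} .
\]
Consequently
\begin{equation}\label{eq:par}
\kappa_1\le\kappa_0\le d^{-1/2}\le\tfrac13,\qquad \kappa_1M^p\le4\kappa_0d^{p/2},\qquad M^2\ge d^2\kappa_0/\kappa_1 .
\end{equation}

\emph{The noise.} For an integer $l$, let $\Psi_l(v)=\int_0^v\mathbf 1\{l\le v'\le l+1\}\,dv'$. Draw $i$ uniformly from $\{1,\dots,m\}$ and $l$ uniformly from $\{-M,\dots,M-1\}$. Let $W_1,\dots,W_K$ be independent random zigzags conditioned to vanish at $0$. Set $Z=\alpha Y$, where
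\[
Y=\begin{cases}
\sum_j\omega_{j,i}\Psi_l(M\varphi_{j,i})&\text{with probability }\kappa_1\quad\text{(signal)},\\
\sum_jW_j(M\varphi_{j,i})&\text{with probability }\kappa_1\quad\text{(steep decoy)},\\
X&\text{with probability }\kappa_0\quad\text{(flat decoy)},\\
0&\text{otherwise.}
\end{cases}
\]
For $v,v'\in[-1,1]$,
\begin{equation}\label{eq:psi}
\E_l\Psi_l(Mv)=v/2,\qquad \E_l|\Psi_l(Mv)-\Psi_l(Mv')|=|v-v'|/2 .
\end{equation}
Both decoys have mean zero, so $\E Z=\alpha\kappa_1\Phi/(2\sqrt m)=300\Phi$. The supports of the $\varphi_j$ are disjoint, so $|Y|\le1$, and the signal and the steep decoy are $CM$-Lipschitz. By \eqref{eq:par} and Lemma~\ref{lem:decoy},
\[
\|Z(x)\|_{L^r}\le\alpha(3\kappa_0)^{1/r}\le\frac{2c_2\sigma}{\delta\epsilon},\qquad
\E\Lip(Z)^p\le C\alpha^p\kappa_0d^{p/2}=C\Big(\frac{c_2L}\epsilon\Big)^p .
\]
For small $c_2$, the moment conditions of Lemma~\ref{lem:sum} hold.

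\emph{Information in one call.} Fix game $j$ and a call $(x_1,\dots,x_k)$, and divide all answers by $\alpha$. Flipping $\omega_{j,i}$ affects only the signal samples with index $i$. Let $o_l$ and $o_l'$ be their answers before and after the flip. Writing $[o]$ for the point mass at $o$, we have
\[
P_\omega-P_{\omega^{(i)}}=\frac{\kappa_1}{2Mm}\sum_l\big([o_l]-[o'_l]\big).
\]
Call $l$ \emph{exposed} if $[l,l+1]$ contains one of the numbers $M\varphi_{j',i}(x_a)$, where $j'\le j$ and $a\le k$. These numbers take at most $k+1$ distinct values, so at most $2k+2$ indices are exposed. Split the signed measure as $\nu_i+\nu_i'$, where $\nu_i$ collects the exposed indices. Both parts have finite support, and
\begin{equation}\label{eq:split}
\chi^2(P_\omega\|P_{\omega^{(i)}})\le2\sum_o\frac{\nu_i(o)^2}{P_{\omega^{(i)}}(o)}+2\sum_o\frac{\nu'_i(o)^2}{P_{\omega^{(i)}}(o)} .
\end{equation}

\emph{Exposed indices.} Each of $\pm\Psi_l$ is a possible realization of $W_{j'}$. Near a point $x_a$, at most one $\varphi_{j'}$ is nonzero, and the steep decoy is determined by the values of $W_{j'}$ at no more than three integers. The steep decoy with index $i$ therefore coincides with a given signal sample near all $k$ points with probability at least $3^{-3k}$. So every atom of $\nu_i$ has probability at least $3^{-3k}\kappa_1/m$. Since $\sum_o|\nu_i(o)|\le C\kappa_1/(Mm)$, the first sum in \eqref{eq:split} is at most $C\kappa_1/(M^2m)$.

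\emph{Unexposed indices.} These give flat answers. The zero answer cancels in $\nu_i'$, because $o_l$ is zero exactly when $o_l'$ is zero.

Let $o$ be a flat answer whose values are not all equal, and let $x_a,x_{a'}$ be a closest pair with different values. Those values differ by at least $1$. By \eqref{eq:psi}, under either sign, the fraction of indices $l$ producing $o$ is at most
\[
\varrho_i(o)=\sum_{j'\le j}|\varphi_{j',i}(x_a)-\varphi_{j',i}(x_{a'})| .
\]
If the values of $o$ are equal and nonzero, the same bound holds with $\varrho_i(o)=\sum_{j'\le j}|\varphi_{j',i}(x_1)|$. At most two indices $j'$ contribute, so Lemma~\ref{lem:chain}(b) gives $\sum_i\varrho_i(o)^2\le C\sep(o)^2$.

Now $|\nu_i'(o)|\le\kappa_1\varrho_i(o)/m$, while $P_{\omega^{(i)}}(o)\ge c\kappa_0\sep(o)^2$ by Lemma~\ref{lem:decoy}. Answers with $\sep(o)=0$ carry no mass. There are $3^k$ flat answers, so the second sums in \eqref{eq:split}, added over $i$, total at most $C\kappa_1^2/(\kappa_0m^2)$.

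\emph{Conclusion.} By the last inequality in \eqref{eq:par},
\[
\sum_i\chi^2(P_\omega\|P_{\omega^{(i)}})\le C\Big(\frac{\kappa_1}{M^2}+\frac{\kappa_1^2}{\kappa_0m^2}\Big)\le\frac{2C\kappa_1^2}{\kappa_0m^2}=O\Big(\frac1{\kappa_0\alpha^2m}\Big).
\]
Lemma~\ref{lem:info} shows that $Z$ is $n$-hiding for some
\[
n\asymp\kappa_0\alpha^2d^2=c_2^2\,\frac{dL^2}{\epsilon^2}\,\kappa_0^{1-2/p}=c_2^2\,\frac V{\epsilon^2},
\]
where we used $2-\mu=r(2-p)/(r-p)$. Lemma~\ref{lem:sum} gives the lower bound, and Theorem~\ref{thm:upper} matches it.
\end{proof}

Theorems~\ref{thm:all} and~\ref{thm:grad} use the same objective with other noise. They are proved in Appendix~\ref{app:rest}.

\subsection{Nonconvex Smooth Guarantee}
Let $f$ be $H$-smooth and put $\delta=\epsilon/H$. Then $\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+\epsilon$. The instances in Lemma~\ref{lem:sum} are $H$-smooth and force $\E\|\nabla f(\hat x)\|\ge9\epsilon/4$. So all four theorems hold, with this $\delta$, for $H$-smooth objectives and the goal $\E\|\nabla f(\hat x)\|\le2\epsilon$. The two rates become
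\[
\Nv=\frac{d^{2-\mu/2}L^\mu\sigma^{2-\mu}H^{3-\mu}\Delta}{\epsilon^{6-\mu}},\qquad
\Ng=\frac{L^qH\Delta}{\epsilon^{(3p-2)/(p-1)}} .
\]
The second is the familiar heavy-tailed rate~\cite{ZhangHT}. The first has the smaller exponent exactly when $r>p/(2-p)$. In that case, \eqref{eq:regime} with $A=3$ and \eqref{eq:high} hold for small $\epsilon$ in a suitable polylogarithmic dimension, so $\Nv$ is the minimax rate. For bounded noise the exponent is $6-p$, which is lower than $(3p-2)/(p-1)$ by $(2-p)^2/(p-1)$.

\section{Conclusion}\label{sec:con}
When sample slopes have infinite variance and sample values do not, a derivative-free method is optimal at high accuracy, even among methods that also see gradients. In this setting the optimal power of the dimension is $2-\mu/2$.

We have not determined the optimal power of $d$ when no bound on the value noise is available. Under Assumption~\ref{as:unif}, we have not determined the exact complexity of the full oracle when \eqref{eq:high} fails, and a hybrid method might help near the crossover. Our lower bounds also fix the number of points per sample and do not cover unlimited adaptive reuse.

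\appendix
\section*{Appendix}
Appendix~\ref{app:sup} proves the probabilistic lemmas, Appendix~\ref{app:chain} builds the hard objective, and Appendix~\ref{app:rest} proves Theorems~\ref{thm:all} and~\ref{thm:grad}.

\section{Supporting Lemmas}\label{app:sup}
\begin{proof}[Proof of Lemma~\ref{lem:sum}]
\emph{Sizes.} Put $\bar\sigma=\sigma/(\delta\epsilon)\ge L/\epsilon$. Since $\Delta\ge L\delta$, the number $K$ is as large as we wish when $\epsilon/L$ is small. We have $J\le A\log\bar\sigma$ and $\log(Kn)=O(\log\bar\sigma+\log d)$. As $\log d\le\sqrt d$, the last condition in \eqref{eq:regime} makes $\lfloor d/(3J)\rfloor$ exceed any prescribed constant times $\log(Kn)$. So every $m_\ell$ is at least $C\log(Kn)$, the choice $m=\lfloor d/2\rfloor$ is allowed, and the blocks fit in $\R^d$.

\emph{A simulation.} Draw the keys independently and uniformly. Consider an algorithm making $N<Kn/4$ calls to $h+Z$. Treat its output as call $N+1$, and repeat that call forever. We run it against a simulated oracle with a counter $j$, initially $1$. When a call arrives, the counter increases by one if the call hits $s_j$. The call is then answered from $h_j+Z_j$, using the updated counter. The simulation stops if the counter reaches $K+1$.

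Call the run \emph{bad} if one of the first $N+1$ calls arrives with some counter value $j$ and hits some $s>s_j$. The event that the counter equals $j$, and the call made on that event, do not depend on the keys after $s_j$. By \eqref{eq:hit}, the run is bad with probability at most $k(N+1)S\max_\ell e^{-\gamma^2m_\ell/2}\le1/16$.

When the counter becomes $j$, the history and the pending call are independent of $\omega_j$. Condition on them and on all keys before $s_j$. Since $h_j$ is then known, the continuation is a strategy in game $j$. With conditional probability at least $1/2$, at least $n$ calls are answered with counter $j$. The total number of answered calls thus stochastically dominates $n\cdot\mathrm{Bin}(K,1/2)$. The simulation stops within $N+1$ calls with probability at most $e^{-K/8}\le1/16$.

Suppose the run is not bad and does not stop within $N+1$ calls. Each of these calls that is answered with counter $j$ then hits no $s\ge s_j$. By Lemma~\ref{lem:chain}(c), the simulated and true runs agree when they use the same randomness, and the output does not hit $S$. So the true output hits $S$ with probability at most $1/8$.

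By Hoeffding's inequality and a union bound, the hypothesis of Lemma~\ref{lem:chain}(d) holds with probability at least $1/2$. For some keys satisfying it, the output therefore hits $S$ with probability at most $1/4$. For these keys, $\Pr(\|\nabla f(\hat x)\|\ge1/50)\ge3/4$.

\emph{Scaling.} Let $\beta=150C_0\delta$ and
\[
\widetilde F(x)=150\epsilon\beta\,(h+Z)(x/\beta),\qquad\widetilde f=\E\widetilde F .
\]
Calls to $\widetilde F$ and to $h+Z$ are equivalent. The objective $\widetilde f$ is $(\epsilon/\delta)$-smooth. For small $c_1$, its gap is at most $150\epsilon\beta C_0K\le\Delta$, and the value noise has $L^r$ norm at most $300\epsilon\beta c_1\bar\sigma\le\sigma$. The term $h$ contributes at most $150\epsilon C_0\sqrt{L/\epsilon}\le L/2$ to the Lipschitz constant. The term $Z$ contributes at most $150c_1L\le L/2$ to the $L^p$ norm of the Lipschitz constant, or of the slope. The instance is thus admissible.

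With probability at least $3/4$, we have $\|\nabla\widetilde f(\hat x)\|\ge3\epsilon$, and hence $\|\nabla\widetilde f(\hat x)\|_\delta\ge2\epsilon$ by smoothness. So $\E\|\nabla\widetilde f(\hat x)\|_\delta>\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $\mathcal T$ be the transcript of $n$ calls, including the player's randomness, and let $\mathbb P_\omega$ be its law. The coordinates of $\omega$ are independent and relative entropy is convex, so
\[
I(\omega;\mathcal T)\le\sum_iI(\omega_i;\mathcal T\mid\omega_{-i})\le\E_\omega\sum_i\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega^{(i)}})\le n\iota .
\]
The last step uses $\mathrm{KL}\le\chi^2$ and the chain rule, in which every expectation is taken under the same law $\mathbb P_\omega$. If $\omega$ and $\mathcal T$ were independent, a hit would have probability at most $kne^{-\gamma^2m/2}\le e^{-\gamma^2m/4}$. Data processing for the indicator of a hit gives
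\[
\Pr(\text{hit})\le\frac{n\iota+\log2}{\gamma^2m/4}\le\frac14 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoy}]
The first two claims are immediate. The third follows from $\Lip(X)\le2\lambda\|\mathsf g\|$ and $\E\lambda^p=2/(2-p)$.

Suppose $\sep(o)>0$. The event $\lambda\ge2k^2/\sep(o)$ has probability $\sep(o)^2/(4k^4)$. On this event, each pair with $o_a\ne o_{a'}$ satisfies $|\lambda\langle\mathsf g,x_a-x_{a'}\rangle|\le2$ with probability at most $k^{-2}$. With probability at least $1/2$, no such pair does. In that case we can require, without conflict, that $W$ equal $o_a$ at every integer within distance $1$ of $\lambda\langle\mathsf g,x_a\rangle$, for all $a$. This has probability at least $3^{-3k}$ and makes $X$ equal to $o_a$ near each $x_a$.
\end{proof}

\section{Construction of the Hard Objective}\label{app:chain}
We prove Lemma~\ref{lem:chain}. The coordinate $t$ acts as a clock. The objective decreases in $t$ where the current key is hit and increases elsewhere. This creates a valley of depth of order $K$. To keep the curvature bounded, the accumulated depth is passed at intervals from narrow blocks to wider ones.

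\subsection{Definition}
\paragraph{Levels.}
Let $b=4^A/2\ge8$. For $j=1,\dots,K-1$, let $\nu(j)$ be the largest $\ell$ such that $(2b)^\ell$ divides $j$. Group $j$ is the list $0,1,\dots,\nu(j)$, followed by $\nu(j)-1,\dots,1$ if $\nu(j)\ge2$. Concatenate the groups and append a final $0$. This is the list $\ell_1,\dots,\ell_S$. Consecutive levels differ by at most one.

Put $R_s=b^{\ell_s}$. Level $\ell$ occurs at most $2K(2b)^{-\ell}$ times, so $S\le\sum_sR_s\le4K$. Let $s^+$ be the first position after $s$ with level at least $\ell_s$, if one exists. We add a position $0$, with $R_0=1$ and $0^+$ undefined.

\paragraph{Functions of the blocks.}
Let $\psi(v)=10v^3-15v^4+6v^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $0\le\psi'\le2$ and $\int_0^1\psi=1/2$. Moreover $\psi'\ge1$ wherever $\psi\in[1/4,3/4]$. Define
\[
B(v)=1-\psi\Big(\frac v{100}-2\Big),\quad
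P(v)=\int_0^v\psi\Big(\frac{v'}{100}-1\Big)dv',\quad
\Lambda(v)=300+v-\int_0^v\psi(v'-2)\,dv' .
\]
The function $\Lambda$ is nondecreasing, equals $300+v$ for $v\le2$, and is constant for $v\ge3$. For $s\ge1$, with $y=y^{\ell_s}/R_s$, put
\[
a_s=\psi\big(\langle u_s,y\rangle-\gamma\sqrt{1+\|y\|^2}\big),\qquad
\tilde a_s=\psi(2a_s-\tfrac12),\qquad
\zeta_s=B(\|y\|)\,\Lambda(\langle u_s,y\rangle).
\]
Set $a_0=\tilde a_0=1$ and $\zeta_0=0$. We have $0\le\zeta_s\le303$. Also $\tilde a_s=0$ if $a_s\le1/4$, and $\tilde a_s=1$ if $a_s\ge3/4$. If $x$ does not hit $s$, then $a_s=\tilde a_s=0$ near $x$.

\paragraph{Functions of the clock.}
Let $T_0=10^4b$. Starting at $t=0$, give the positions $1,\dots,S$ consecutive time intervals. The interval of $s$ consists of four phases, each of length $T_0R_s$. Let $\psi_{s,i}(t)$ be $\psi$, shifted and rescaled to rise during phase $i$ of $s$. Let $\psi_{S+1,2}$ rise in the same way during one further interval of length $T_0$, and let $\psi_{0,2}\equiv1$. Define
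\[
w_s=\psi_{s,1}-\psi_{s,3},\qquad\theta_s=\psi_{s,4},\qquad
e_s(t)=2\int_0^t(\psi_{s,2}-\psi_{s+1,2}),\qquad
Q_s=\sum_{s':\,(s')^+=s}\big(e_{s'}(\infty)+Q_{s'}\big).
\]
Here $e_s$ is defined for $0\le s\le S$. We set $Q_0=0$ and $\theta_0\equiv0$, and $\theta_{s^+}\equiv0$ when $s^+$ is undefined. For $s\ge1$ we have $0\le e_s\le CR_s$, and $e_s\ge R_s$ after phase 2 of $s$.

\paragraph{The objective.}
Set
\begin{equation}\label{eq:f}
f=t-\sum_{s=0}^S(1-\theta_{s^+})\big(e_sa_s+\theta_sQ_s\tilde a_s\big)
-\sum_{s=1}^Sw_s\big(R_sa_{s-1}\zeta_s+R_{s-1}a_s\zeta_{s-1}\big)
+\sum_{\ell=0}^Jb^\ell P\Big(\frac{\|y^\ell\|}{b^\ell}\Big).
\end{equation}
The first sum stores the depth of the valley. The second links consecutive keys, and the third confines the blocks. Finally, put
\[
\varphi_j=-\tfrac1{300}\,w_{s_j}\,a_{s_j-1}\,B(\|y^0\|)\,y^0,\qquad h=f-300\Phi .
\]

At any time, at most one $w_s$ is nonzero. At most two positions of each level have a nonzero coefficient in the first sum. To see this, let $s<s'<s''$ have equal level. Then $s^+\le s'$, so the coefficients of $s$ vanish after phase 4 of $s'$, before those of $s''$ become nonzero.

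\subsection{Proof of Lemma~\ref{lem:chain}}
\paragraph{Part (b).}
The factor $B$ vanishes for $\|y^0\|\ge300$, which gives $\|\varphi_j\|\le1$ and a constant Lipschitz bound. The support of $\varphi_j$ lies within phases 1--3 of $s_j$, and these closed time intervals are disjoint. The only key in $\varphi_j$ is $u_{s_j-1}$.

\paragraph{Part (a).}
Let $s$ have level $\ell$. Unfolding the recursion, $Q_s$ is a sum of $e_{s'}(\infty)$ over distinct positions $s'$. They all lie in a run of consecutive positions that ends at $s$ and has levels at most $\ell$. Such a run meets at most $(2b)^{\ell+1}+1$ consecutive groups. Therefore
\[
Q_s\le C\sum_{\ell'\le\ell}(2b)^{\ell+1-\ell'}b^{\ell'}=O\big((2b)^\ell\big).
\]
For $i=0,1,2$, the $i$-th time derivatives of the coefficients of $a_s$ and $\tilde a_s$ in the first sum are thus $O((2b)^\ell b^{-i\ell})$. The $i$-th derivatives of $a_s,\tilde a_s,\zeta_s$ have norm $O(b^{-i\ell})$. So term $s$ of the first sum has size $O((2b)^\ell)$, gradient $O(2^\ell)$ and Hessian $O((2/b)^\ell)$.

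Summing over levels gives size $O(K)$, gradient $O(2^J)$ and Hessian $O(1)$, where $2^J\le K^{1/(2A)}$. The term $s=0$ and the second sum have bounded gradient and Hessian, and are $O(K)$ for $t\ge0$. The third sum is nonnegative, has gradient of norm at most $\sqrt{J+1}$, and has a bounded block-diagonal Hessian. We have $f(0)=0$, and $f\ge-t\ge0$ for $t\le0$. Since $\nabla\Phi$ is bounded by (b), all three bounds follow.

\paragraph{Part (c).}
Suppose $x$ hits no $s\ge s_j$. Near $x$, we have $a_s=\tilde a_s=0$ for all $s\ge s_j$, so $\varphi_{j'}=0$ for $j'>j$. The only remaining term of \eqref{eq:f} containing a key $u_s$ with $s\ge s_j$ is
\[
-w_{s_j}a_{s_j-1}B(\|y^0\|)\,\Lambda(\langle u_{s_j},y^0\rangle).
\]
If $\|y^0\|>300$, then $B$ vanishes near $x$. Otherwise $\langle u_{s_j},y^0\rangle\le0.3$, and $\Lambda(v)=300+v$ applies near $x$. In both cases, subtracting $300\Phi$ leaves $-300w_{s_j}a_{s_j-1}B(\|y^0\|)$ in place of this term. The resulting formula for $h$ does not depend on the choice of $x$ and involves only keys before $s_j$. It defines $h_j$.

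\paragraph{Part (d).}
Suppose $\|\nabla f(x)\|<1/50$. We first use the derivatives in the blocks. Fix $\ell$ and put $y=y^\ell/b^\ell$ and $\hat y=y/\|y\|$, with $\hat y=0$ if $y=0$. At most four keys of level $\ell$ occur in terms with a nonzero time coefficient. Let $\mathcal U$ be the set of those with $\langle u_s,y\rangle<3+\gamma\|y\|$. For the others, $a_s$, $\tilde a_s$ and $\Lambda(\langle u_s,y\rangle)$ have zero gradient. Put
\[
v=\sum_{u\in\mathcal U}u-\tfrac14\hat y,\qquad\|v\|\le5 .
\]
For $u\in\mathcal U$, near-orthogonality gives $\langle v,u\rangle\ge0.72$. So $\langle u,y\rangle-\gamma\sqrt{1+\|y\|^2}$ has derivative at least $0.7$ along $v$. If $\|y\|\ge100$, then $\langle v,\hat y\rangle\le4(0.031)-1/4<-1/8$. If $\|y\|<100$, then $B$ and $P$ are locally constant.

Thus, when $y^\ell$ moves along $v$, each relevant $a_s,\tilde a_s,\zeta_s$ has nonnegative derivative, and $P$ has nonpositive derivative. Every term of \eqref{eq:f}, taken with its sign, has nonpositive derivative. The total exceeds $-0.1$, so each single term has derivative above $-0.1$. This has three consequences.
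\begin{enumerate}[label=(\roman*)]
\item In every block $\|y\|<200$. Otherwise the term with $P$ has derivative below $-1/8$.
\item If $\theta_{s^+}=0$ and $e_s\ge R_s$, then $a_s\notin[1/4,3/4]$. Otherwise $-e_sa_s$ has derivative at most $-0.7$.
\item If $w_s=1$, then $a_{s-1}$ and $a_s$ are both below $1/4$ or both equal to $1$. Indeed, suppose $a_{s-1}\ge1/4$ and $a_s<1$. By (i), in the block of $s$ we have $\langle u_s,y\rangle<2$ and $B=1$. Then $-R_sa_{s-1}\zeta_s$ has derivative at most $-0.18$, which is impossible. The same argument applies with the two positions exchanged.
\end{enumerate}

We now examine $\partial_tf$. The second sum in \eqref{eq:f} contributes at most $606(1+b)/T_0<0.1$ in absolute value, and only in phases 1 and 3.
\begin{itemize}
\item For $t\le0$, we have $\partial_tf=-1$.
\item In phase 1 of $s$, $\partial_tf$ is within $0.1$ of $1-2a_{s-1}$. By (ii), or because $a_0=1$, we get $|\partial_tf|\ge0.4$.
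\item In phase 2, $\partial_tf=1-2\bar a$, where $\bar a$ is a convex combination of $a_{s-1}$ and $a_s$. By (iii), $|\partial_tf|\ge1/2$.
\item In phase 3, $\partial_tf$ is within $0.1$ of $1-2a_s$. By (ii), $|\partial_tf|\ge0.4$.
\item In phase 4,
\[
\partial_tf=1-2a_s-\theta_s'\Big[Q_s\tilde a_s-\sum_{s':\,(s')^+=s}\big(e_{s'}(\infty)a_{s'}+Q_{s'}\tilde a_{s'}\big)\Big].
\]
The inner sum lies in $[0,Q_s]$. If $a_s<1/4$, then $\tilde a_s=0$ and $\partial_tf\ge1/2$. If $a_s>3/4$, then $\tilde a_s=1$ and $\partial_tf\le-1/2$. By (ii), there is no other case.
\end{itemize}
Each case contradicts $\|\nabla f(x)\|<1/50$. So $t$ lies after phase 4 of $S$, where $\partial_tf=1-e_S'a_S$. This forces $a_S>0$, and hence $x$ hits $S$.\qed

\section{The Remaining Lower Bounds}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:all} and Theorem~\ref{thm:grad}(a)]
The upper bounds are given by Theorem~\ref{thm:upper}. For the lower bounds, take $m=\lfloor d/2\rfloor$, a small constant $c_2\le c_1$, and
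\[
n_1=\Big(\frac{c_2L}\epsilon\Big)^q,\quad
\alpha=\min\Big\{\frac{c_1\sigma}{\delta\epsilon},n_1\Big\},\quad
M=\frac{n_1}\alpha,\quad
\kappa_0=\Big(\frac{c_2L}{\epsilon\alpha\sqrt d}\Big)^p,\quad
\kappa_1=\frac{600}\alpha .
\]
Then $M\ge1$ and $\alpha\ge c_2L/\epsilon$, so $\kappa_0+\kappa_1\le1$ under \eqref{eq:regime}. Let $U$ be uniform on $[-2,2]$. Set $Z=\alpha Y$, where
\[
Y=\begin{cases}
\max\{-1,\min\{1,M(\Phi-U)\}\}&\text{with probability }\kappa_1,\\
X&\text{with probability }\kappa_0,\\
0&\text{otherwise.}
\end{cases}
\]
Since $|\Phi|\le1$, the first function has mean $\Phi/2$. So $\E Z=300\Phi$ and $|Z|\le c_1\sigma/(\delta\epsilon)$. The slope of that function at $x$ is at most $CM$. It vanishes unless $|\Phi(x)-U|\le1/M$, which has probability $1/(2M)$. Hence
\[
\E\big[|\nabla Z|(x)^p\big]\le C(\alpha M)^{p-1}+C\kappa_0\alpha^pd^{p/2}=2C(c_2L/\epsilon)^p .
\]
For small $c_2$, the moment conditions of Lemma~\ref{lem:sum} hold under Assumption~\ref{as:pt}, for every $r$.

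Fix game $j$, and let $\Phi$ now denote the sum over $j'\le j$. Define a modified oracle that answers the first kind of sample with the values $\operatorname{sign}(\Phi(x_a)-U)$ and zero gradients. It differs from the true oracle with probability at most $k\kappa_1/(2M)=300k/n_1$ per call. If $n\le n_1/(1200k)$, the two runs of $n$ calls can be coupled to agree with probability at least $3/4$. It then suffices to apply Lemma~\ref{lem:info} to the modified oracle.

If only gradients are returned, the modified answers do not depend on $\omega_j$. So $\iota=0$, and $Z$ is $n$-hiding with $n\asymp n_1$. Lemma~\ref{lem:sum} proves Theorem~\ref{thm:grad}(a).

Now consider a full call at two points $x,x'$. Given a sample of the first kind, the flat answers $(1,1)$, $(-1,-1)$, $(1,-1)$ and $(-1,1)$ have probabilities
\[
\frac{2+\min\{\Phi(x),\Phi(x')\}}4,\quad\frac{2-\max\{\Phi(x),\Phi(x')\}}4,\quad
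\frac{(\Phi(x)-\Phi(x'))_+}4,\quad\frac{(\Phi(x')-\Phi(x))_+}4 .
\]
Flipping $\omega_{j,i}$ changes the first two by at most $(|\varphi_{j,i}(x)|+|\varphi_{j,i}(x')|)/\sqrt m$. It changes the last two by at most $|\varphi_{j,i}(x)-\varphi_{j,i}(x')|/\sqrt m$. For each answer $o$, the squares of these changes sum over $i$ to at most $C\sep(o)^2/m$. By Lemma~\ref{lem:decoy}, we may take $\iota=C\kappa_1^2/(\kappa_0m)$. So $Z$ is $n$-hiding with $n\asymp\min\{n_1,\kappa_0\alpha^2d^2\}$, and
\[
\kappa_0\alpha^2d^2=d^{2-p/2}(c_2L/\epsilon)^p\alpha^{2-p}.
\]
If $\alpha=c_1\sigma/(\delta\epsilon)$, this is of order $V/\epsilon^2$ for $r=\infty$. If $\alpha=n_1$, it is at least $n_1$. Lemma~\ref{lem:sum} proves Theorem~\ref{thm:all}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}(b)]
Take $m=\lceil C\log(L/\epsilon)\rceil$ and $\alpha=1200\sqrt m$. Let $n=2^{l_*}$ be the largest power of two not exceeding $(c_2L/(\epsilon\sqrt m))^q$, for a small constant $c_2$. Since $Kn\le(L/\epsilon)^{A+q}$, this $m$ is allowed in Lemma~\ref{lem:sum}. With $i$ uniform in $\{1,\dots,m\}$, set
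\[
Z=\alpha\sum_j\omega_{j,i}\Psi(\varphi_{j,i}),
\]
where the random function $\Psi$ has $\Psi(0)=0$ and is chosen as follows.
\begin{itemize}
\item With probability $1/4$, it is the identity.
\item For each $l=0,\dots,l_*-1$, with probability $\frac382^{-l}$, it is a sawtooth of period $2^{-l}$ with uniform phase. Its slope is $-2^l$ on two thirds of each period and $2^{l+1}$ on the remaining third.
\item Otherwise it is zero.
\end{itemize}
The listed probabilities sum to less than one. Each sawtooth has mean zero at every point and is bounded by $1$. So $\E Z=\alpha\Phi/(4\sqrt m)=300\Phi$, and $|Z|\le\alpha\le c_1L/\epsilon\le c_1\sigma/(\delta\epsilon)$. Also
\[
\E\Lip(Z)^p\le Cm^{p/2}\sum_{l\le l_*}2^{l(p-1)}=O\big(m^{p/2}n^{p-1}\big)=O\big((c_2L/\epsilon)^p\big).
\]
For small $c_2$, the moment conditions of Lemma~\ref{lem:sum} hold under Assumption~\ref{as:unif}.

At any fixed $v$, the derivative $\Psi'(v)$ exists almost surely. For $0\le l<l_*$, it equals each of $2^l$ and $-2^l$ with probability $2^{-l}/4$. It equals $n$ with probability $1/(4n)$, and is zero otherwise.

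In game $j$, an answer can depend on $\omega_j$ only if $x$ lies in the support of $\varphi_j$. It then equals $\alpha\omega_{j,i}\Psi'(\varphi_{j,i}(x))\nabla\varphi_{j,i}(x)$. Modify the oracle to return zero when this slope is $n$. The remaining slope is symmetric, so the law of the modified answer does not depend on $\omega_j$. Lemma~\ref{lem:info} applies to it with $\iota=0$. Over $n$ calls, the two oracles differ with probability at most $1/4$. Hence $Z$ is $n$-hiding, and Lemma~\ref{lem:sum} gives the lower bound $Kn/4=\Omega(\Ng/\log^{q/2}(L/\epsilon))$.
\end{proof}

\end{document}
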